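# Machine-Learned Instruments with Many Controls: Efficiency without Rates and a Sharp Limit on Training

Claude

*Autonomous unpublished manuscript*

Singh, Hosanagar and Gandhi show that GMM with cross-fitted, machine-learned instruments is asymptotically normal and efficient when the learner is mean-square consistent, at any rate. Their model has a fixed number of parameters. We extend the theorem to models with $d$ exogenous controls or fixed effects, where $d$ may be any fraction of the sample size $n$ and the design is arbitrary. Ordinary cross-fitting can fail however slowly $d$ grows. We give an estimator that uses a fixed number of fits, needs no learning rate, and attains Chamberlain's variance. The learner may train on $(1-\varepsilon)(n-d)$ observations. This is sharp: if it needs a fixed fraction of the sample more than $n-d$, root-$n$ estimation can be impossible for every estimator.

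*Key words:* Optimal Instruments, Cross-Fitting, Many Controls, Fixed Effects, Restricted Invertibility

## 1. Introduction

An instrument is seldom credible without controls. Empirical specifications include effects for products, firms, regions and periods, and their number is often comparable to the number of observations. The controls absorb much of the variation in the instruments, so it becomes important to use what remains efficiently.

Singh, Hosanagar and Gandhi (2020), henceforth SHG, propose to learn instruments from data. Their MLIV estimator trains a learner outside each fold and evaluates it inside the fold. Their main result, Theorem 2, states that learning has no first-order cost if the learner converges in mean square. No rate is required, so almost any method can be used. The dimension of the parameter, however, is fixed.

That restriction matters. Partialling out controls on the whole sample mixes the folds, and an instrument then multiplies the errors on which it was trained. We show that this can destroy root-$n$ consistency however slowly the number of controls grows. Partialling out within each of $K$ folds removes the bias, but spends the degrees of freedom $K$ times. For a design in general position, it leaves no information once $d\ge n/K$.

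We remove the restriction for parameters that multiply exogenous regressors. There are three main results.

1. **Asymptotic normality for every design.** With suitably chosen training sets and a linear correction of the learned instruments, GMM is first-order equivalent to the infeasible full-sample estimator that knows the limiting instrument (Theorem 1). There is no learning rate, no sparsity, and no bound on leverage or on the control coefficients. The ratio $d/n$ may tend to one, and instrument strength may diverge arbitrarily slowly.
2. **Efficiency and standard errors.** The estimator attains Chamberlain's variance under unknown heteroskedasticity when the first stage and the variances are learned consistently (Theorem 2). Robust standard errors are available otherwise (Theorem 3).
3. **A sharp limit.** These results hold for learners that need up to $(1-\varepsilon)(n-d)$ observations. Beyond $n-d$, the best error of any estimator can be as large as the learner's own error (Theorem 4).

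## 2. Related Literature

Optimal instruments are characterized by Chamberlain (1987). Belloni et al. (2012) estimate them under sparsity. The results closest to ours are those of SHG and of Chen, Chen and Lewis (2021), who allow any mean-square consistent learner with a fixed number of coefficients. Fava (2026) relaxes the convergence requirement in cross-fitting, which is a separate question from ours.

Double machine learning handles controls through nuisance functions that satisfy rate conditions (Chernozhukov et al. 2018; Scheidegger, Guo and Bühlmann 2025). With unrestricted coefficients and $d$ proportional to $n$, these functions cannot even be estimated consistently. Newey and Robins (2018) weaken rate conditions by estimating different nuisances on different subsamples. Our device of keeping some observations out of all training sets is related to theirs.

Several recent papers debias estimators with many parameters. Lin et al. (2024) reach dimension about $n^{2/3}$ for Z-estimators. Chang and Kuchibhotla (2026) reach $d\log^2 n=o(n)$ for projection coefficients. Bonhomme et al. (2026) construct moments that are orthogonal to any order. These papers allow more general nuisance parameters than we do. Exogeneity and linearity of the controls are what let us reach proportional dimension.

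The bias from many controls is known in jackknife IV (Ackerberg and Devereux 2009; Kolesár 2013). Anatolyev (2013) and Chao, Swanson and Woutersen (2023) develop inference with many instruments and many controls. Their corrections tolerate an inconsistent first stage, but rely on its being linear. Ours needs a convergent first stage and treats it as a black box. Cattaneo, Jansson and Newey (2018), Kline, Saggio and Sølvsten (2020) and Jochmans (2022) study standard errors with many controls. Our variance estimator adapts the leave-out idea of the last two papers.

Two tools come from functional analysis. The training sets are selected by restricted invertibility (Bourgain and Tzafriri 1987; Spielman and Srivastava 2012), in a two-sided form also found in Youssef (2014). The correction of the instruments is the reconstruction formula for frames of subspaces (Casazza and Kutyniok 2004). To our knowledge, their use for cross-fitting and the threshold $n-d$ are new.

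## 3. Learning Instruments with Many Controls

We condition on the exogenous variables $z_1,\dots,z_n$. They include the rows of an $n\times d$ matrix $W$ of controls, of rank $d<n$. The remaining variables $x_1,\dots,x_n$ are independent, and their laws may change with $n$. For a known function $\rho$, the model is

$$\xi_i=\rho(x_i,z_i;\theta_0)-W_i'\gamma_0,\qquad \mathbb E\,\xi_i=0. \tag{1}$$

Here $\theta_0$ is interior to a compact convex set $\Theta\subset\mathbb R^p$, with $p$ fixed, and $\gamma_0\in\mathbb R^d$ is unrestricted. The model of SHG is the case $d=0$.

Let $y(\theta)$ be the vector with entries $\rho(x_i,z_i;\theta)$. Put

$$J(\theta)=\partial y(\theta)/\partial\theta',\qquad D(\theta)=\mathbb EJ(\theta),\qquad \Sigma=\operatorname{diag}(\sigma_i^2),\qquad \sigma_i^2=\mathbb E\xi_i^2 .$$

Let $M=I-W(W'W)^{-1}W'$. Its range $\mathcal H$ has dimension $N=n-d$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms. Positive constants $c,C$ do not depend on $n$.

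### 3.1. A Criterion for Training Sets

Fix $K\ge2$ and nonrandom training sets $U_1,\dots,U_K\subset\{1,\dots,n\}$. Let $M_k$ be the orthogonal projection onto

$$\mathcal H_k=\{u\in\mathbb R^n:\ W'u=0,\ \ u_i=0\text{ for all }i\in U_k\}.$$

Thus $M_ky$ is the residual from regressing $y$ on $W$ outside $U_k$, padded with zeros. An instrument in $\mathcal H_k$ eliminates $\gamma_0$ and puts no weight on the $k$th training set.

We want every instrument in $\mathcal H$ to be a sum of such pieces, none of them large. This is measured by

$$A=\sum_{k=1}^KM_k,\qquad \lambda=\min_{u\in\mathcal H,\ |u|=1}u'Au. \tag{2}$$

The number $\lambda$ can be computed before any outcome is seen. For ordinary folds it is often zero. The next lemma shows that good training sets always exist.

**Lemma 1.** *Partition a set $U\subset\{1,\dots,n\}$ into $I_1,\dots,I_K$, and put $U_k=U\setminus I_k$.*

*(a) We have $\lambda\ge\lambda_{\min}(M_{UU})$, where $M_{UU}$ is the principal submatrix of $M$ on $U$.*

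*(b) For every $W$ and every integer $1\le j<N$, there is a set $U$ of size $N-j$, depending only on $W$, such that $\lambda\ge (j/12N)^2$ for every partition.*

All proofs are in the Appendix. Given $\varepsilon\in(0,1)$ and $N\ge 6/\varepsilon$, take $j=\lceil\varepsilon N/3\rceil$, $K=\lceil3/\varepsilon\rceil$, and folds whose sizes differ by at most one. Then, for every design,

$$|U_k|\ge(1-\varepsilon)(n-d),\qquad \lambda\ge(\varepsilon/36)^2. \tag{3}$$

### 3.2. The Estimator Recipe

1. **Select.** Choose training sets with $\lambda>0$, for example by Lemma 1.
2. **Learn.** For each $k$, run the learner on $(x_i)_{i\in U_k}$. It may also use all the exogenous variables and independent randomness. It returns an $n\times q$ matrix $\hat h_k$ of instrument values, with $q\ge p$ fixed.
3. **Combine.** With $A^+$ the Moore–Penrose inverse, set
$$Q_k=M_kA^+,\qquad b=\sum_{k=1}^KQ_k\hat h_k. \tag{4}$$
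4. **Estimate.** Let $\hat g(\theta)=b'y(\theta)$. For a weight matrix $\hat\Psi$, let $\hat\theta$ minimize $\hat g(\theta)'\hat\Psi\hat g(\theta)$ over $\Theta$.

If $d=0$ and $U$ is the whole sample, then $A=I$ and $\hat\theta$ is exactly the MLIV estimator.

### 3.3. Asymptotic Distribution

**Assumption 1 (regularity).** For some $\delta>0$, $\mathbb E|\xi_i|^{2+\delta}\le C$. The function $y$ is continuously differentiable. There are $\zeta\in(0,1]$ and $L_i=L_i(x_i)$, with $\mathbb EL_i^2\le C$, such that the rows of $e(\theta)=J(\theta)-D(\theta)$ satisfy
$$|e_i(\theta_0)|\le L_i,\qquad |e_i(\theta)-e_i(\tilde\theta)|\le L_i|\theta-\tilde\theta|^\zeta .$$

**Assumption 2 (mean-square convergence).** There are nonrandom $t_n>0$ and nonrandom $n\times q$ matrices $a=Ma$ such that
$$\|t_nM\hat h_k-a\|\xrightarrow{p}0\quad\text{for each }k.$$
Moreover, $\|a\|\le C$, the rows satisfy $\max_i|a_i|\to0$, and $a'\Sigma a\to\Omega$, which is positive definite.

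In the usual case, $t_n=n^{-1/2}$ and $a=Mh/\sqrt n$ for a limiting instrument $h$. The convergence then follows from $n^{-1}\sum_i|\hat h_{ki}-h_i|^2\xrightarrow{p}0$, the fixed-design form of SHG's condition. A common rescaling of the instruments does not change $\hat\theta$. We therefore absorb $t_n$ into $\hat h_k$ unless stated otherwise.

**Lemma 2.** *Under Assumptions 1 and 2, if $\lambda\ge c$, then $W'b=0$ and*
$$\|b-a\|=o_p(1),\qquad b'\xi=a'\xi+o_p(1),\qquad \sup_\theta\|b'e(\theta)\|=O_p(1).$$

The middle statement is the essential one. It does not follow from the first, because $|\xi|$ is typically of order $\sqrt n$.

**Assumption 3 (identification).** For some $\mu_n\to\infty$, we have $\sup_\theta\|MD(\theta)\|\le C\mu_n$, and $a'D(\theta)/\mu_n$ converges uniformly to a continuous $G(\theta)$. The matrix $G=G(\theta_0)$ has rank $p$. The function
$$g(\theta)=\int_0^1G\big(\theta_0+t(\theta-\theta_0)\big)(\theta-\theta_0)\,dt$$
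vanishes only at $\theta_0$. Finally, $\hat\Psi\xrightarrow{p}\Psi$, which is positive definite.

Strong instruments correspond to $\mu_n=\sqrt n$, and $g$ is then the limiting moment function.

**Theorem 1.** *Let $W$ be any sequence of designs. Let the training sets satisfy $\lambda\ge c$, as those in (3) do. Under Assumptions 1–3,*
$$\mu_n(\hat\theta-\theta_0)=-(G'\Psi G)^{-1}G'\Psi\,a'\xi+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,V),$$
*where*
$$V=(G'\Psi G)^{-1}G'\Psi\Omega\Psi G(G'\Psi G)^{-1}.$$
*The infeasible estimator based on the full-sample moment $a'y(\theta)$ has the same expansion.*

We turn to efficiency. Suppose $\sigma_i^2\in[c,C]$, and write $D=D(\theta_0)$. Define
$$B=(M\Sigma M)^+=\Sigma^{-1}-\Sigma^{-1}W(W'\Sigma^{-1}W)^{-1}W'\Sigma^{-1}.$$
Chamberlain's information matrix for $(\theta,\gamma)$ is $[D,-W]'\Sigma^{-1}[D,-W]$. The $\theta$-block of its inverse is $(D'BD)^{-1}$, and the optimal instrument is $a^*=BD/\mu_n$.

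**Theorem 2.** *Suppose $\lambda\ge c$, $\max_i|a_i^*|\to0$, and $D'BD/\mu_n^2\to\mathcal I$, which is positive definite. Let Assumptions 1 and 3 hold with $a=a^*$. Suppose each fit returns $\hat D_k$ and $\hat\Sigma_k=\operatorname{diag}(\hat\sigma^2_{ki})$, with $\hat\sigma_{ki}^2\in[c,C]$, such that*
$$\|M(\hat D_k-D)\|=o_p(\mu_n),\qquad \sum_i|a_i^*|^2(\hat\sigma_{ki}^2-\sigma_i^2)^2=o_p(1). \tag{5}$$
*Use $\hat h_k=(M\hat\Sigma_kM)^+\hat D_k$, without rescaling. Then*
$$\mu_n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}),\qquad b'J(\hat\theta)/\mu_n^2\xrightarrow{p}\mathcal I .$$
*Every variance in Theorem 1 with the same $\mu_n$ satisfies $V\succeq\mathcal I^{-1}$.*

If $n\sum_i|a_i^*|^4\le C$, the second condition in (5) follows from unweighted mean-square consistency, by Cauchy–Schwarz. The matrix $(b'J(\hat\theta))^{-1}$ provides standard errors without any condition on leverage.

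If the limiting instrument is not optimal, a sandwich formula is needed. Let $\hat a_{ki}$ be the $i$th row of $M\hat h_k$, written as a column. Put $\hat G=b'J(\hat\theta)$ and
$$\hat\Omega=\sum_{k=1}^K\sum_{i\notin U_k}\frac{\hat a_{ki}\hat a_{ki}'}{M_{ii}}\;y_i(\hat\theta)\,\big(Q_k'y(\hat\theta)\big)_i .$$
Define $\hat V$ by substituting $(\hat G,\hat\Psi,\hat\Omega)$ in the formula for $V$. It does not depend on the scale of the instruments.

**Theorem 3.** *In addition to the conditions of Theorem 1, suppose that $M_{ii}\ge c$ for all $i$. Suppose also that $\mathbb E\xi_i^4$, $|W_i'\gamma_0|$ and $\sup_\theta|D_i(\theta)|$ are at most $C$. Then $\mu_n^2\hat V\xrightarrow{p}V$.*

The added conditions are of the kind used by Kline, Saggio and Sølvsten (2020) for least squares.

## 4. Linear IV and the Limits of Learning

Consider one endogenous regressor:
$$Y=X\theta_0+W\gamma_0+\xi,\qquad X=f+v,\qquad f=\mathbb EX. \tag{6}$$
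Let Assumption 1 hold, with $\sigma_i^2=\sigma^2\ge c$. The learner predicts $X$, and the estimator is $b'Y/b'X$. Suppose that $\lambda\ge c$ and
$$|Mf|\to\infty,\qquad \max_i|(Mf)_i|=o(|Mf|),\qquad |M(\hat h_k-f)|=o_p(|Mf|). \tag{7}$$
Apply Lemma 2 with $a=Mf/|Mf|$, along subsequences on which $\sigma$ converges. It gives $b'X=|Mf|(1+o_p(1))$ and $b'\xi=a'\xi+o_p(1)$. Hence, for any sequence $(\theta_0,\gamma_0)$,
$$|Mf|\,(\hat\theta-\theta_0)/\sigma\xrightarrow{d}\mathcal N(0,1). \tag{8}$$

### 4.1. Failure of Ordinary Cross-Fitting

Partition the whole sample into $K$ folds, and let $\hat h$ collect the out-of-fold predictions. MLIV with instruments $(\hat h,W)$ gives $\hat\theta_{ML}=\hat h'MY/\hat h'MX$.

Let $P=I-M$. Obtain $P^\circ$ from $P$ by setting to zero each entry whose two indices lie in the same fold. Put $\kappa=\|P^\circ\|^2$.

**Proposition 1.** *In (6), let $v=\xi\sim\mathcal N(0,I)$ and $|Mf|^2=n$. If $\kappa\to\infty$, there is a cross-fitted learner with $\mathbb E|\hat h-f|^2/n\to0$ for which $\sqrt n(\hat\theta_{ML}-\theta_0)\xrightarrow{p}-\infty$.*

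For random folds of equal size, $\mathbb E\kappa\ge(1-1/K)\sum_iP_{ii}M_{ii}$, and always $\kappa\le d$. If $M_{ii}\ge c$, then $\kappa$ is of order $d$ with probability bounded away from zero. For such designs, SHG's guarantee for their own estimator does not extend to any diverging $d$.

### 4.2. The Sharp Training Size

Suppose a learner meets the last condition in (7) whichever $m$ observations it is given. If $m\le(1-\varepsilon)(n-d)$, then (3) and (8) give efficient inference, however slowly the learner converges. The next result shows that $n-d$ cannot be replaced by a larger multiple.

**Theorem 4.** *Fix $\varepsilon>0$, and let $N\ge\varepsilon n$ and $N+\varepsilon n\le m\le n$. For $r\in(0,1]$, let $\mathcal P(r)$ be the set of models (6) in which:*

- *the pairs $(v_i,\xi_i)$ are i.i.d. centered normal, with $\operatorname{Var}v_i=r^2$ and $\operatorname{Var}\xi_i\in[1/2,1]$;*
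- *$W'f=0$, $N/2\le|f|^2\le2N$, and $\max_i|f_i|\le\log n$;*
- *$|\theta_0|\le1$ and $\gamma_0\in\mathbb R^d$.*

*For all large $n$, there is a design $W$ with the following properties.*

*(a) A single learner satisfies $\mathbb E|\hat h-f|^2/n\le C_\varepsilon r^2$ for every training set of size $m$ and every model in $\mathcal P(r)$.*

*(b) For every sequence $r_n\in(0,1]$ and every estimator $\tilde\theta$ based on all the data,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P(r_n)}\ \mathbb P\big(|\tilde\theta-\theta_0|\ge r_n/8\big)\ge\tfrac12 .$$

Take, for example, $r_n=1/\log n$. Then (7) holds, the instruments are strong, and Chamberlain's variance is of order $1/n$. Yet no estimator converges faster than $1/\log n$ over the family.

### 4.3. Learners That Meet the Assumption

Assumption 2 concerns the training sets actually used. We verify its convergence condition in two cases. In both, the exogenous variables are random and the convergence holds in probability. This suffices for our conditional theorems, by passing to almost surely convergent subsequences.

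**Black-box learners with Gaussian controls.** Let the observations be i.i.d., with centered Gaussian controls. Choose $U$ without looking at the data, so that its complement $R$ has at least $d+\varepsilon n$ elements. After whitening $W$ by its population covariance,
$$\lambda\ge\lambda_{\min}(M_{UU})\ge\frac{\lambda_{\min}(W_R'W_R)}{\lambda_{\max}(W'W)}\ge\Big(\frac{\sqrt{|R|}-\sqrt d}{\sqrt n+\sqrt d}\Big)^2-o_p(1).$$
The last step is the standard Gaussian singular value bound (Davidson and Szarek 2001). So $\lambda$ is bounded away from zero, and each training set is an i.i.d. sample.

Obtain the entries of $\hat h_k$ inside $U_k$ by a further two-fold split of $U_k$. Every entry is then an out-of-sample prediction. By the conditional Markov inequality, SHG's own mean-square assumption, at these training sizes, gives $\|\hat h_k-h\|^2=o_p(n)$.

**Least squares with arbitrary controls.** The first stage may contain its own unrestricted control coefficients.

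**Proposition 2.** *Let $X_i=f_0(s_i)+W_i'\pi+v_i$, where $W$ is nonrandom and its columns span the constant vector. Suppose that:*

- *the $s_i$ are independent, with densities in $[c,C]$ relative to a probability measure $\nu$;*
- *given the $s_i$, the $v_i$ are independent, centered and uniformly sub-Gaussian;*
- *$f_0\in\mathcal F_n$, a uniformly bounded class whose log covering number in the supremum norm is $o(n)$ at each fixed radius.*

*Let $\hat f$ be the least squares fit over $\mathcal F_n$ and $\pi\in\mathbb R^d$, on a nonrandom training set of size at least $d+\varepsilon n$. Then $|M(\hat f(s)-f_0(s))|^2=o_p(n)$.*

By (3), such training sets are available for every design with $\limsup d/n<1/2$. The class may be a Hölder ball of any positive smoothness on a fixed cube.

## 5. Discussion and Conclusions

The rate-free guarantee for learned instruments survives the addition of proportionally many controls. The controls do not raise the asymptotic variance above that of the infeasible estimator. Their cost falls on the learner, which in the worst case must give up one training observation per control.

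The results have limits. The controls must be exogenous and enter linearly, and the observations must be independent. We impose uniform conditional moment bounds that SHG do not state. For general designs, the learner must converge on training sets chosen from $W$, which need not be uniformly random. Theorem 4 is a worst case over designs: fixed effects nested within folds give $A=M$ with no loss of training data. Finally, the constant in Lemma 1 is conservative, so $\lambda$ should be computed in applications.

## References

Ackerberg, D. and Devereux, P. (2009). Improved JIVE estimators for overidentified linear models with and without heteroskedasticity. *Review of Economics and Statistics*, 91:351–362.

Anatolyev, S. (2013). Instrumental variables estimation and inference in the presence of many exogenous regressors. *Econometrics Journal*, 16:27–72.

Batson, J., Spielman, D., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721.

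Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 80:2369–2429.

Bonhomme, S., Jochmans, K., Newey, W., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224.

Casazza, P. and Kutyniok, G. (2004). Frames of subspaces. *Contemporary Mathematics*, 345:87–113.

Cattaneo, M., Jansson, M., and Newey, W. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association*, 113:1350–1361.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34:305–334.

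Chang, W. and Kuchibhotla, A. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chao, J., Swanson, N., and Woutersen, T. (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. *Journal of Econometrics*, 235:1747–1769.

Chen, J., Chen, D., and Lewis, G. (2021). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

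Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *Journal of the American Statistical Association*, 117:887–896.

Kline, P., Saggio, R., and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica*, 88:1859–1898.

Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18:375–389.

Scheidegger, C., Guo, Z., and Bühlmann, P. (2025). Inference for heterogeneous treatment effects with efficient instruments and machine learning. arXiv:2503.03530.

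Singh, A., Hosanagar, K., and Gandhi, A. (2020). Machine learning instrument variables for causal inference. Working paper, University of Pennsylvania.

Spielman, D. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190:83–91.

Talagrand, M. (1996). A new look at independence. *Annals of Probability*, 24:1–34.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Y. (2018). Random matrices and erasure robust frames. *Journal of Fourier Analysis and Applications*, 24:1–16.

Youssef, P. (2014). A note on column subset selection. *International Mathematics Research Notices*, 2014:6431–6447.

## Appendix

## A. Technical Details

### Proof of Lemma 1

We use two published results. In both, $u_1,\dots,u_\ell\in\mathbb R^N$ satisfy $\sum_iu_iu_i'=I$.

- **Batson, Spielman and Srivastava (2012).** There are weights $\omega_i\ge0$, at most $4N$ of them nonzero, such that $I\preceq\sum_i\omega_iu_iu_i'\preceq9I$.
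- **Spielman and Srivastava (2012).** For each $\tau\in(0,1)$, some $\lfloor\tau^2N\rfloor$ of the vectors have a Gram matrix whose eigenvalues are all at least $(1-\tau)^2N/\ell$.

Let $m_i\in\mathcal H$ be the $i$th column of $M$. Then $\sum_im_im_i'=M$, and $m_i'u$ is the $i$th coordinate of $u$ for each $u\in\mathcal H$.

*Step 1.* Suppose that positive multiples $\varphi_i$ of $m_i$, $i\in U$, have a Gram matrix with spectrum in $[\alpha,\beta]$, where $\alpha>0$. We show that $\lambda\ge\alpha/\beta$.

Let $S$ be their span and $\Pi$ the projection onto $S$. Let $\varphi_i^*\in S$ be the dual basis, so that $\varphi_l'\varphi_i^*=1\{i=l\}$. Its Gram matrix is the inverse of the original one, and so has spectrum in $[1/\beta,1/\alpha]$.

For $i\in I_k$, the vector $\varphi_i^*$ is orthogonal to $m_l$ for every $l\in U_k$. Hence $\varphi_i^*\in\mathcal H_k\cap S$. The range of $M-\Pi$ also lies in $\mathcal H_k$, and it is orthogonal to $S$. The matrix $\sum_{i\in I_k}\varphi_i^*\varphi_i^{*\prime}$ has operator norm at most $1/\alpha$. Therefore
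$$M_k\succeq(M-\Pi)+\alpha\sum_{i\in I_k}\varphi_i^*\varphi_i^{*\prime}.$$
Sum over $k$ and use $\sum_{i\in U}\varphi_i^*\varphi_i^{*\prime}\succeq\Pi/\beta$. This gives $A\succeq(\alpha/\beta)M$.

*Step 2.* For (a), we may assume that $M_{UU}$ is nonsingular. Take $\varphi_i=m_i$. The Gram matrix is $M_{UU}\preceq I$, and Step 1 applies.

*Step 3.* For (b), identify $\mathcal H$ with $\mathbb R^N$ and apply the first result to the $m_i$. Put $\varphi_i=\sqrt{\omega_i}\,m_i$ for the at most $4N$ nonzero weights. Then $F=\sum_i\varphi_i\varphi_i'$ satisfies $I\preceq F\preceq9I$.

Apply the second result to the vectors $F^{-1/2}\varphi_i$, with $\tau^2=1-j/N$. Since $1-\tau\ge j/(2N)$, we obtain a set $U$ of size $N-j$ on which their Gram matrix is at least $(j/4N)^2I$. Because $I\preceq F\preceq9I$, the Gram matrix of $(\varphi_i)_{i\in U}$ has spectrum in $[(j/4N)^2,9]$. Step 1 gives the claim. ∎

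### Proof of Lemma 2

Each $\mathcal H_k$ lies in $\mathcal H$, and $\lambda>0$. So $A$ has range $\mathcal H$, $AA^+=M$, and $A^+=A^+M$. Also, $Q_k'Q_k=A^+M_kA^+\preceq A^+$. Consequently,
$$\sum_kQ_k=M,\qquad Q_k=MQ_kM,\qquad \|Q_k\|_{op}^2\le1/\lambda, \tag{9}$$
and the rows of $Q_k$ indexed by $U_k$ are zero. It follows that $W'b=0$ and
$$b-a=\sum_kQ_k(M\hat h_k-a).$$
Thus $\|b-a\|=o_p(1)$.

Let $\mathcal T_k$ be the σ-field generated by the $k$th training data and the learner's randomness. The matrix $Q_k(M\hat h_k-a)$ is $\mathcal T_k$-measurable and vanishes on the rows in $U_k$. The other observations are independent of $\mathcal T_k$. Hence
$$\mathbb E\Big[\big|(M\hat h_k-a)'Q_k'\xi\big|^2\,\Big|\,\mathcal T_k\Big]\le\frac C\lambda\|M\hat h_k-a\|^2=o_p(1).$$
Apply the conditional Markov inequality and sum over the $K$ terms. This gives $b'\xi=a'\xi+o_p(1)$.

For the last claim, we show that every nonrandom $u\in\mathbb R^n$ satisfies
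$$\mathbb E\sup_\theta|u'e(\theta)|^2\le C|u|^2. \tag{10}$$
By symmetrization, it suffices to bound the same expression with independent random signs inserted. Given the data, each coordinate of the symmetrized process has sub-Gaussian increments for the metric $L|\theta-\tilde\theta|^\zeta$, where $L^2=\sum_iu_i^2L_i^2$. Its second moment at $\theta_0$ is at most $L^2$. As $\Theta\subset\mathbb R^p$ is bounded, the entropy integral is at most $CL$. Dudley's inequality therefore bounds the conditional second moment of the supremum by $CL^2$ (van der Vaart and Wellner 1996, Sections 2.2–2.3). Taking expectations proves (10).

Now apply (10), conditionally on $\mathcal T_k$, to each column of $Q_k\hat h_k$. These columns vanish on $U_k$ and have norm $O_p(1)$. ∎

### Proof of Theorem 1

Since $W'b=0$, Lemma 2 gives $\hat g(\theta_0)=b'\xi=a'\xi+o_p(1)$. Also,
$$\sum_i|a_i|^{2+\delta}\le\|a\|^2\max_i|a_i|^\delta\to0.$$
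Lyapunov's theorem gives $a'\xi\xrightarrow{d}\mathcal N(0,\Omega)$.

The columns of $b-a$ lie in $\mathcal H$, so
$$b'J(\theta)=a'D(\theta)+(b-a)'MD(\theta)+b'e(\theta).$$
Lemma 2 and Assumption 3 then yield
$$\sup_\theta\|b'J(\theta)/\mu_n-G(\theta)\|=o_p(1). \tag{11}$$
Integrating along segments from $\theta_0$ shows that $\hat g/\mu_n\to g$ uniformly, in probability. The function $g'\Psi g$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$. Hence $\hat\theta\xrightarrow{p}\theta_0$.

With probability tending to one, $\hat\theta$ is interior and $\hat G'\hat\Psi\hat g(\hat\theta)=0$, where $\hat G=b'J(\hat\theta)$. By (11), $\hat G/\mu_n\xrightarrow{p}G$ and
$$\hat g(\hat\theta)=\hat g(\theta_0)+(G+o_p(1))\,\mu_n(\hat\theta-\theta_0).$$
Solving the first-order condition gives the expansion. The infeasible estimator is the special case $\hat h_k=a$, for which $b=a$. ∎

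### Proof of Theorem 2

Put $\hat B_k=(M\hat\Sigma_kM)^+$. On $\mathcal H$, both $M\Sigma M$ and $M\hat\Sigma_kM$ have spectrum in $[c,C]$. Therefore $\|\hat B_k\|_{op}\le1/c$ and $\hat B_k-B=\hat B_k(\Sigma-\hat\Sigma_k)B$. This gives
$$\hat h_k/\mu_n-a^*=\hat B_kM(\hat D_k-D)/\mu_n+\hat B_k(\Sigma-\hat\Sigma_k)a^*.$$
By (5), the right side has norm $o_p(1)$.

Since $B\Sigma B=B$, both $a^{*\prime}\Sigma a^*$ and $a^{*\prime}D/\mu_n$ equal $D'BD/\mu_n^2$. In particular, $\|a^*\|$ is bounded. Assumption 2 thus holds with $t_n=1/\mu_n$, and $G=\Omega=\mathcal I$. Theorem 1 and (11) give the two limits.

For any other $a=Ma$, the identity $M\Sigma B=M$ gives $a'D=a'\Sigma BD$. By the matrix Cauchy–Schwarz inequality,
$$D'a(a'\Sigma a)^{-1}a'D\preceq D'B\Sigma BD=D'BD.$$
Divide by $\mu_n^2$ and pass to the limit to get $G'\Omega^{-1}G\preceq\mathcal I$. Finally, $V\succeq(G'\Omega^{-1}G)^{-1}$ for every weight matrix. ∎

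### Proof of Theorem 3

By (11), it suffices to prove $\hat\Omega\xrightarrow{p}\Omega$. Fix an entry $(s,t)$. Put $w_i=a_{is}a_{it}/M_{ii}$, and define $\hat w_{ki}$ in the same way from $\hat a_{ki}$. Assumption 2 and $M_{ii}\ge c$ imply
$$\sum_i|w_i|\le C,\qquad \max_i|w_i|\to0,\qquad \sum_i|\hat w_{ki}-w_i|=o_p(1). \tag{12}$$
Write $y=y(\theta_0)$. Note that $Q_k'y=Q_k'\xi$, which involves only observations outside $U_k$.

*Step 1: known weights and parameter.* Consider
$$T=\sum_k\sum_{i\notin U_k}w_iy_i(Q_k'\xi)_i .$$
We have $\mathbb E[y_i(Q_k'\xi)_i]=\sigma_i^2(Q_k)_{ii}$, and $(Q_k)_{ii}=0$ for $i\in U_k$. By (9),
$$\mathbb ET=\sum_iw_i\sigma_i^2M_{ii}=(a'\Sigma a)_{st}.$$
Let $\Lambda_k=\operatorname{diag}(w_i1\{i\notin U_k\})$. The $k$th term of $T$ equals
$$(W\gamma_0)'\Lambda_kQ_k'\xi+\xi'\Lambda_kQ_k'\xi.$$
With bounded fourth moments, its variance is at most
$$C\big(|Q_k\Lambda_kW\gamma_0|^2+\|\Lambda_kQ_k'\|^2\big)\le C\sum_iw_i^2\to0.$$
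Thus $T\xrightarrow{p}\Omega_{st}$.

*Step 2: estimated weights.* For $i\notin U_k$, we have $\mathbb E[\,|y_i(Q_k'\xi)_i|\mid\mathcal T_k]\le C$. The weights $\hat w_{ki}$ are $\mathcal T_k$-measurable. By (12), replacing $w_i$ with $\hat w_{ki}$ changes $T$ by $o_p(1)$.

*Step 3: estimated parameter.* Define the seminorm $|u|_k^2=\sum_{i\notin U_k}|\hat w_{ki}|u_i^2$. Conditioning on $\mathcal T_k$ shows that $|y|_k$ and $|Q_k'y|_k$ are $O_p(1)$. Let $\Delta=y(\hat\theta)-y$. By Cauchy–Schwarz, it remains to show that $|\Delta|_k$ and $|Q_k'\Delta|_k$ are $o_p(1)$.

The first follows from $|\Delta_i|\le C(1+L_i)|\hat\theta-\theta_0|$, because $\sum_{i\notin U_k}|\hat w_{ki}|(1+L_i)^2=O_p(1)$. For the second, write $J=e+D$ and use $Q_k'=Q_k'M$:
$$|Q_k'\Delta|_k^2\le2|\hat\theta-\theta_0|^2\Big\{\sum_i|\hat w_{ki}|\sup_\theta\big|(Q_k'e(\theta))_i\big|^2+\frac{\max_i|\hat w_{ki}|}{\lambda}\sup_\theta\|MD(\theta)\|^2\Big\}.$$
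The first term in braces is $O_p(1)$, by (10) applied conditionally to the columns of $Q_k$. The second is $o_p(\mu_n^2)$, by (12). Since $|\hat\theta-\theta_0|=O_p(1/\mu_n)$, the bound is $o_p(1)$. ∎

### Proof of Proposition 1

Take $\hat h=f+tP^\circ(X-f)$, with $t=\sqrt n\,\kappa^{-3/4}$. Each entry uses outcomes only from other folds. Moreover, $\mathbb E|\hat h-f|^2/n=\kappa^{-1/2}\to0$. By Cauchy–Schwarz, $\hat h'MX=n(1+o_p(1))$.

The quadratic form $\xi'P^\circ M\xi$ has mean $-\operatorname{tr}(P^\circ P)=-\kappa$ and variance at most $2\kappa$. Therefore
$$\hat h'M\xi=f'M\xi+t\,\xi'P^\circ M\xi=-\sqrt n\,\kappa^{1/4}+O_p(\sqrt n).$$
It follows that $\sqrt n(\hat\theta_{ML}-\theta_0)=-\kappa^{1/4}(1+o_p(1))$. ∎

### Proof of Theorem 4

*The design.* We use the known robustness of Gaussian matrices to the deletion of rows (see Wang 2018), and include the short proof.

Let $\Gamma$ be an $n\times N$ standard Gaussian matrix. With probability tending to one, $\|\Gamma\|_{op}\le3\sqrt n$. Fix $t\in(0,1)$, a unit vector $u$, and a set $U$ of $m$ rows. Bounding the normal density by its maximum gives
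$$\mathbb P\big(|\Gamma_Uu|\le2t\sqrt n\big)\le\big(2t\sqrt{\mathrm e\,n/m}\big)^m\le(C_1t)^m,$$
where $C_1\ge1$ depends only on $\varepsilon$.

The unit sphere has a $(t/3)$-net with at most $(9/t)^N$ points. A union bound over this net and all sets $U$ gives failure probability at most
$$2^n(9/t)^N(C_1t)^m\le(18C_1)^n\,t^{\varepsilon n}.$$
This tends to zero for a small $t=t(\varepsilon)$. Passing from the net to the sphere costs at most $t\sqrt n$. We can therefore fix $\Gamma$ such that $\|\Gamma\|_{op}\le3\sqrt n$ and every $\Gamma_U$ has smallest singular value at least $t\sqrt n$.

Let the columns of $W$ span the orthogonal complement of the columns of $\Gamma$. Then $\mathcal H$ is the column space of $\Gamma$.

*Part (a).* Use $\hat h=\Gamma\Gamma_U^+X_U$. Since $f\in\mathcal H$,
$$\mathbb E|\hat h-f|^2=r^2\|\Gamma\Gamma_U^+\|^2\le9r^2N/t^2 .$$

*Part (b).* We reduce the problem to the non-identification of the normal errors-in-variables model (Reiersøl 1950). Draw $f\sim\mathcal N(0,M)$ and, independently, $W\gamma_0\sim\mathcal N(0,n^2P)$. The restrictions on $f$ hold with probability tending to one. Put $\theta_1=r/\{2(1+r^2)\}$, and consider two hypotheses:

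| | $\theta_0$ | $\operatorname{Cov}(v_i,\xi_i)$ | $\operatorname{Var}\xi_i$ |
|---|---|---|---|
| $H_0$ | $0$ | $r/2$ | $1$ |
| $H_1$ | $\theta_1$ | $0$ | $1-\theta_1^2(1+r^2)$ |

Both error laws are allowed in $\mathcal P(r)$. Express $(X,Y)$ in an orthonormal basis adapted to $\mathcal H$ and $\mathcal H^\perp$. Under either mixture, the coordinate pairs are independent centered normal vectors.

On $\mathcal H$, both hypotheses give the covariance matrix
$$\begin{pmatrix}1+r^2&r/2\\ r/2&1\end{pmatrix}.$$
On $\mathcal H^\perp$, divide the $X$-coordinate by $r$ and the $Y$-coordinate by $n$. The two covariance matrices become
$$\begin{pmatrix}1&1/(2n)\\ 1/(2n)&1+1/n^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\theta_1r/n\\ \theta_1r/n&1+(1-\theta_1^2)/n^2\end{pmatrix}.$$
Both are $I+O(1/n)$, uniformly in $r$. The Kullback–Leibler divergence between the mixtures is therefore $O(d/n^2)$. By Pinsker's inequality, their total variation distance tends to zero.

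Since $\theta_1\ge r/4$, the events $\{|\tilde\theta|<r/8\}$ and $\{|\tilde\theta-\theta_1|<r/8\}$ are disjoint. Under one of the mixtures, the error is thus at least $r/8$ with probability at least $1/2-o(1)$. That mixture puts mass $1-o(1)$ on $\mathcal P(r)$, which proves (b). ∎

### Proof of Proposition 2

Let $T$ be the residual projection for regression on $W$ within the training set, padded with zeros. Then $\operatorname{tr}T\ge\varepsilon n$. For $\phi\in\mathcal F_n-f_0$, write $\phi$ also for the vector $(\phi(s_i))_i$. Independence and the density bounds give
$$\mathbb E|T\phi|^2\ge\sum_iT_{ii}\operatorname{Var}\phi(s_i)\ge c\,\varepsilon n\operatorname{Var}_\nu\phi .$$
Since $M$ annihilates constants, $\mathbb E|M\phi|^2\le Cn\operatorname{Var}_\nu\phi$.

By Talagrand's (1996) inequality, a convex 1-Lipschitz function of independent, uniformly bounded variables deviates from its median by more than $x$ with probability at most $4\exp(-cx^2)$. In particular, the medians of $|T\phi|$ and $|M\phi|$ are within $O(1)$ of their root mean squares.

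Apply the inequality with $x=\eta\sqrt n$, and take a union bound over an $\eta$-net of $\mathcal F_n$, which has $\exp(o(n))$ elements. Passing from the net to the class changes each norm by at most $\eta\sqrt n$. As $\eta>0$ is arbitrary,
$$|M\phi|\le C|T\phi|+o_p(\sqrt n)\quad\text{uniformly in }\phi. \tag{13}$$

For $\hat\phi=\hat f-f_0$, the least squares inequality gives
$$|T\hat\phi|^2\le2\sup_\phi|v'T\phi|.$$
Given the $s_i$, each $v'T\phi$ is sub-Gaussian with variance parameter $O(n)$. Its maximum over the net is therefore $o_p(n)$. The approximation error is at most $\eta\sqrt n\,|v|=\eta\,O_p(n)$. Hence $|T\hat\phi|^2=o_p(n)$, and (13) completes the proof. ∎
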